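# A Short Convergence Proof for the Accelerated Conjugate Direction Methods of Best and Ritter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-contained proof is given of the main theorem of Best and Ritter on accelerated conjugate direction methods with linear inequality constraints. The hypotheses are theirs: a continuous, bounded, uniformly positive definite Hessian, strict complementary slackness, and no ties in the ratio test. For any mixture of steps containing infinitely many regular ones, the iterates converge and the accelerating step is superlinear. The two-step, cubic and every-step rates follow in a few lines each, under their original additional hypotheses. The nonconvex extensions are obtained with two corrections, and examples show that both statements fail as printed.

## 1. Introduction

Best and Ritter [3] minimize a function over a polyhedron by mixing regular steps, which build conjugate directions, with accelerating steps. Their main result, Theorem 3, states that the accelerating step is superlinear, at a rate governed by the oldest stored difference of gradients. Its proof takes the convergence of the iterates and the identification of the active constraints from Ritter [8], and part of a matrix bound from [7]. It then follows each column of an inverse matrix through its successive updates.

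The closest related results are those of Ritter [9] for unconstrained problems, and of Best [2], who modifies a conjugate direction method into a quasi-Newton method. Obtaining conjugacy from orthogonality to gradient differences goes back to Zoutendijk [11]. Bases dual to such differences also occur in the work of Pshenichnyi and Danilin [6]. We know of no later proof of the theorems of [3], and our knowledge of the proofs in [7] and [8] is limited to what [3] reports.

The present paper simplifies both halves of the argument. The convergence theory imported from [8] is replaced by a sign argument for one linear function. The analysis of the updates is replaced by the classical observation that a symmetric triangular matrix is diagonal, so that no update formula is needed. This gives a single estimate, (11) below, from which all the rates are read off.

No result of [3], [7] or [8] is used. The algorithm and the rate statements are those of [3], and our theorems carry the same numbers. Bounding the inverse by means of the pivots is an idea from [7]. The stepsize argument is the usual one for Armijo's rule [1], and Proposition 1 uses the exposed face idea found in Burke and Moré [4].

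## 2. Notation, Formulation of the Problem

A prime denotes transposition. The function $F$ is to be minimized over
$$R=\{x\in E^n:\ a_i'x\le b_i,\ i=1,\dots,m\}.$$
We write $g_j=\nabla F(x_j)$, and $G(x)$ for the Hessian. A point $y\in R$ is *stationary* if $\nabla F(y)$ is a combination, with nonpositive coefficients, of the $a_i$ active at $y$. The *face* of $y$ consists of the points of $R$ at which all these constraints are active. Constants implied by $O(\cdot)$ are independent of the iteration indices.

Sections 4 and 5 use the following hypothesis.

*Assumption I.* $F$ is twice continuously differentiable, and for some $0<\mu<\eta$ we have $\mu\|x\|^2\le x'G(y)x\le\eta\|x\|^2$ for all $x,y$.

The level sets are then compact, and the minimizer $z$ of $F$ over $R$ is the only stationary point. Let constraints $1,\dots,p$ be those active at $z$, and put $q=n-p$. *Strict complementary slackness* means that
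$$\nabla F(z)=\sum_{i=1}^p\lambda_ia_i\quad\text{with all }\lambda_i<0 .$$

## 3. General Description of the Proof

This section is motivation only. The algorithm keeps a basis $d_1,\dots,d_n$, made of active constraint gradients and gradient differences, together with its dual basis $c_1,\dots,c_n$.

Suppose that $F$ is quadratic with Hessian $G$ and that there are no constraints. Then $d_i=Gu_i$, where $u_i$ is the unit direction of the step which produced $d_i$. If each step is orthogonal to the older $d_h$, the matrix $(d_h'u_i)$ is triangular when ordered by age. It is also symmetric, and hence diagonal. Thus $u_i=c_i/\|c_i\|$, and
$$g_j'c_i/\|c_i\|=(x_j-z)'Gu_i=d_i'(x_j-z).$$
The directional derivatives on the left are therefore the coordinates of $x_j-z$ in the basis $\{c_i\}$. A regular step removes one coordinate and an accelerating step removes them all. Section 5 repeats this computation with error terms.

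For convergence, the danger is that constraints are dropped again and again near a nonstationary point $y$. Such a drop makes the function $\nabla F(y)'(x-y)$ negative. Once it is negative, every further step near $y$ decreases it and adds an active constraint, which cannot happen $n+1$ times in succession.

## 4. Detailed Description of the Algorithm and Convergence

Fix $\alpha,\beta,\gamma>0$, $0<\delta<\frac12$, and an infinite set $J$ of iteration indices, the *regular* iterations. At iteration $j$ we have $x_j\in R$ and a nonsingular matrix $D_j'=(d_1,\dots,d_n)$, with $D_j^{-1}=(c_1,\dots,c_n)$. The index $j$ is omitted from columns. For every $x$,
$$x=\sum_i(d_i'x)c_i=\sum_i(c_i'x)d_i. \tag{1}$$
The gradients of the constraints active at $x_j$ are among the $d_i$. The other columns are called *free*. A free column which is not a gradient difference counts as older than all those which are. Any $x_0$ and $D_0$ of this form may be used.

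**Step I: Direction.** Put $v_i=g_j'c_i/\|c_i\|$. Let $l$ maximize $v_i$ over the constraint columns and let $k$ maximize $|v_i|$ over the free columns, with $v_l=0$ or $v_k=0$ if there are none. Let $r$ be an oldest free column.

Stop if $v_k=0$ and $v_l\le0$. Otherwise take the *drop* $s_j=v_lc_l$ in either of two cases:

- $v_k=0$;
- $0<j\in J$, $v_l\ge\alpha|v_k|$, and step $j-1$ was not blocked (see Step II).

If there is no drop and $j\notin J$, take the *accelerating* direction $s_j=\sum_{i\text{ free}}v_ic_i$. If there is no drop and $j\in J$, take

(a) $s_j=v_rc_r$ if $|v_r|>\beta$, or if $|v_r|>\beta v_k^2$ and $|v_k|<\gamma$;

(b) $s_j=v_kc_k$ if $|v_r|<\beta$ and $|v_k|>\gamma$;

(c) $s_j=(g_j'w/\|c_r\|)\,w$ otherwise, where $w=\operatorname{sign}(v_r)c_r+v_kc_k$ and $\operatorname{sign}0=1$.

**Step II: Stepsize.** Let $\sigma_j^*\le\infty$ be the largest feasible stepsize along $-s_j$. Let $\sigma_j$ be the first of the numbers $\sigma=2^{-i}\min\{1,\sigma_j^*\}$, $i=0,1,\dots$, for which
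$$F(x_j)-F(x_j-\sigma s_j)\ge\delta\sigma g_j's_j. \tag{2}$$
Put $x_{j+1}=x_j-\sigma_js_j$. The step is *blocked* if $\sigma_j=\sigma_j^*$. As in [3], where ties are removed by perturbing the $b_i$, a blocked step is assumed to meet exactly one new constraint.

**Step III: Update.** Put $\nu=l$ for a drop, $\nu=r$ in cases (a) and (c), and $\nu=k$ otherwise.

If the step is blocked by constraint $\xi$, replace $d_\nu$ by $a_\xi$, provided $|a_\xi'c_\nu|\ge\gamma\|c_\nu\|$. If this test fails, *reset* the matrix to the active gradients and an orthonormal basis of their orthogonal complement.

If the step is unblocked and $j\in J$, replace $d_\nu$ by $d=(g_j-g_{j+1})/\|\sigma_js_j\|$, except in case (c) when $|d'c_r|<|v_kd'c_k|$. In all other cases keep the matrix.

*Remark 1.* In case (c) we have absorbed the trial stepsize of [3] into $s_j$, which does not change the iterates. If the gradient of a dropped constraint stays in the matrix, its column becomes free. The printed Step III of [3] omits this relabelling, without which an inactive constraint would be treated as active.

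By Assumption I, the vector $d$ satisfies
$$|d's_j|\ge\gamma_1\|s_j\|,\qquad \|d\|\le\gamma_2, \tag{3}$$
with $\gamma_1=\mu$ and $\gamma_2=\eta$. Hence all $\|d_i\|$ are bounded by a constant $M$, and $\|c_i\|\ge1/M$. In case (c) we have $|d_r'w|\ge1$, also when $k=r$. From this and the definition of $w$,
$$\|w\|\ge 1/M,\qquad |d_i'w|\le|v_k|\ \ (i\ne r),\qquad g_j'w=|v_r|\|c_r\|+v_k^2\|c_k\|. \tag{4}$$
If $d$ is stored in case (c), then also
$$2|d'c_r|\ge|d'w|\ge\gamma_1\|w\|. \tag{5}$$

Thus every replacement has a nonzero pivot. A reset is possible because $s_j$ is orthogonal to the retained constraint gradients but not to $a_\xi$. Every direction is a feasible descent direction, so the algorithm is well defined, $F(x_j)$ decreases, and $x_j$ and $g_j$ are bounded. By (1), the algorithm stops exactly at stationary points. From now on we suppose that it does not stop.

**LEMMA 1.** *The matrices $D_j^{-1}$ are bounded.*

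*Proof.* Otherwise a subsequence of $\{D_j\}$ tends to a singular matrix. So there is a fixed $\theta\ne0$ such that $y=\sum\theta_id_i\to0$ along a subsequence. The vector $y$ is never zero. Going back to the last time it changed, we may assume that each matrix of the subsequence has just been produced by a reset, or by placing a new vector $d$ in a column $\nu$ with $\theta_\nu\ne0$.

Resets can be disregarded. The absolute determinant of a reset matrix depends only on the active set, so these matrices have uniformly bounded inverses.

For a replacement, take $c_i,v_i,w,g_j$ from the iteration which makes it. Then $c_\nu'y=\theta_\nu d'c_\nu$, so $d'c_\nu/\|c_\nu\|\to0$. By (3) and the test in Step III, all but finitely many of these steps are unblocked and of type (c). For them, (4), (5) and $|v_k|\le\|g_j\|$ give
$$|v_k|\|c_r\|\le|v_k|\|w\|+v_k^2\|c_k\|\le2\|g_j\|\|w\|=O(|d'c_r|).$$
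Hence $v_k\to0$. But (4) and (5) also give
$$\|y\|\ge|y'w|/\|w\|\ge\gamma_1|\theta_r|-O(|v_k|),$$
which contradicts $y\to0$. ∎

Put $\tau_j=v_l$ for a drop and $\tau_j=|v_k|$ otherwise. These numbers are bounded, and $|v_k|=O(\tau_j)$ in all cases.

**LEMMA 2.** *We have $\|s_j\|=O(\tau_j)$, $\tau_j^4=O(g_j's_j)$ and $x_{j+1}-x_j\to0$. Moreover $\tau_j\to0$ along the unblocked steps.*

*Proof.* The two estimates follow from Lemma 1, (4) and the identity $g_j'(v_ic_i)=\|c_i\|v_i^2$, once we note that $v_k^2=O(|v_r|)$ in case (a). By (2), $\sigma_jg_j's_j\to0$. Since $\sigma_j\le1$, we obtain $\|\sigma_js_j\|^4=O(\sigma_jg_j's_j)\to0$.

Suppose that $\tau_j$, and hence $g_j's_j$, stays away from zero on an infinite set of unblocked steps. There $\sigma_j\to0$, so eventually $2\sigma_j$ was tried and rejected. But by the mean value theorem and the uniform continuity of $\nabla F$ near the level set,
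$$\frac{F(x_j)-F(x_j-2\sigma_js_j)}{2\sigma_jg_j's_j}\to1>\delta .$$
This is a contradiction. ∎

**LEMMA 3.** *For each $y\in R$ there is $\epsilon>0$ such that, whenever $\|x_j-y\|<\epsilon$:*

(a) *if $|v_k|<\epsilon$, the function $\ell(x)=\nabla F(y)'(x-y)$ vanishes on the face of $x_j$;*

(b) *if $y$ is not stationary, then $\max\{v_l,|v_k|\}\ge\epsilon$.*

*Proof.* For small $\epsilon$, the constraints active at $x_j$ are active at $y$. By (1), $g_j=\sum\|c_i\|v_id_i$. So $g_j$ is within $O(|v_k|)$ of the span of the gradients active at $x_j$. There are only finitely many such spans. Hence, if $\epsilon$ is small and $|v_k|<\epsilon$, this span contains $\nabla F(y)$, and (a) follows.

Likewise $g_j$ is within $O(\max\{v_l,|v_k|\})$ of the closed cone of nonpositive combinations of the gradients active at $y$. If $y$ is not stationary, $\nabla F(y)$ lies outside this cone, and (b) follows. ∎

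The next lemma excludes zigzagging.

**LEMMA 4.** *Every cluster point of the iterates at which a drop is taken is stationary.*

*Proof.* Let $y$ be such a point, suppose that it is not stationary, and take $\epsilon$ and $\ell$ from Lemma 3. Call a step *steep* if it is a drop or has $|v_k|\ge\epsilon$. By Lemma 3(b), a steep step $i$ starting near $y$ has $\tau_i\ge\min\{1,\alpha\}\epsilon$. By Lemma 2, $g_i's_i$ is then bounded away from zero while $s_i$ is bounded, and for large $i$ the step is blocked. Hence there are an index $i_0$ and a ball $U$ about $y$, of radius less than $\epsilon$, such that

> every steep step $i\ge i_0$ starting in $U$ is blocked and strictly decreases $\ell$.

Since $x_{i+1}-x_i\to0$, there is a drop $j>i_0$ with $x_{j-1},\dots,x_{j+n+1}\in U$. We claim that $\ell(x_j)=0$. If $v_k=0$ at $x_j$, this is Lemma 3(a). Otherwise step $j-1$ was unblocked, by Step I, and so was not steep. Then $x_j$ lies in the face of $x_{j-1}$, and Lemma 3(a) applies at $x_{j-1}$.

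Step $j$ is steep, so it is blocked and $\ell(x_{j+1})<0$. By Lemma 3(a), $|v_k|\ge\epsilon$ at $x_{j+1}$. Thus step $j+1$ is blocked and keeps $\ell$ negative. It is not a drop, because $v_k\neq0$ and the preceding step was blocked. Repeating the argument, each of the steps $j+1,\dots,j+n+1$ increases the number of constraint columns. But there are only $n$ columns. ∎

**THEOREM 1.** *Under Assumption I, the algorithm stops at $z$ or $x_j\to z$.*

*Proof.* We first find a stationary cluster point. If there are infinitely many drops, Lemma 4 provides one. If not, only finitely many steps are blocked. Then $v_k\to0$ by Lemma 2, and $v_l<\alpha|v_k|$ for large $j\in J$ by Step I. By Lemma 3(b), any cluster point of $\{x_j: j\in J\}$ is stationary.

Thus $z$ is a cluster point. Hence $F(x_j)$ decreases to $F(z)$, and $x_j\to z$. ∎

**PROPOSITION 1.** *If $x_j\to z$ and strict complementary slackness holds, then for large $j$ the constraints active at $x_j$ are exactly $1,\dots,p$.*

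*Proof.* For large $j$ no other constraint is active. Among any $n+2$ consecutive steps, one is unblocked or has $v_k=0$, since otherwise the last $n+1$ would each increase the number of constraint columns. Hence $\liminf|v_k|=0$. By Lemma 3(a), there are arbitrarily large $j$ with
$$0=\nabla F(z)'(x_j-z)=\sum_{i=1}^p\lambda_i(a_i'x_j-b_i).$$
The terms are nonnegative, so all $p$ constraints are active at such an $x_j$.

Whenever all $p$ are active, the column $c$ dual to $a_i$ satisfies $c'g_j=\lambda_i+o(1)$, which is negative for large $j$. No drop is then taken, so all $p$ are active at $x_{j+1}$ as well. ∎

## 5. Superlinear Rate of Convergence

In this section Assumption I and strict complementary slackness hold, and $j$ is large. Put
$$G=G(z),\qquad e_j=\|x_j-z\|,\qquad T=\{x: a_i'x=0,\ i\le p\}.$$
By Proposition 1 there are no more drops or blocked steps. Number the free columns $1,\dots,q$. The vectors $x_j-z$, $s_j$ and $c_1,\dots,c_q$ lie in $T$, the gradient $\nabla F(z)$ is orthogonal to $T$, and
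$$x=\sum_{i=1}^q(d_i'x)c_i\qquad(x\in T). \tag{6}$$

The decreasing quantity $F(x_j)-F(z)$ equals $\frac12(x_j-z)'G(x_j-z)+o(e_j^2)$. Hence $e_i=O(e_j)$ uniformly for $i\ge j$.

Let $\epsilon_j$ be the maximum of $\|x-z\|+\|G(x)-G\|$ over the smallest closed ball about $z$ which contains $x_j,x_{j+1},\dots$. Then $e_j\le\epsilon_j$ and $\epsilon_j\downarrow0$. If $G(x)$ is Lipschitz continuous near $z$, which we call the *Lipschitz case*, then $\epsilon_j=O(e_j)$. Taylor's theorem gives
$$g_j=\nabla F(z)+G(x_j-z)+O(\epsilon_je_j). \tag{7}$$

In particular $v_k=O(e_j)$, so case (b) of Step I ceases to occur. So does the exception for case (c) in Step III, since by (3) and (4) it would give $\gamma_1/M\le|d'w|\le2|v_kd'c_k|\to0$. Every late regular step therefore replaces the oldest free column.

Consequently $d_1,\dots,d_q$ come from the last $q$ regular iterations before $j$. Let $t_i$ be the iteration which produced $d_i$, and put $u_i=s_{t_i}/\|s_{t_i}\|$ and $\rho_j=\min_it_i$. Since $J$ is infinite, $\rho_j\to\infty$. By Taylor's theorem,
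$$d_i=Gu_i+O(\epsilon_{t_i}). \tag{8}$$

**THEOREM 2.** *For distinct $h,i\le q$,*
$$d_h'u_i=O(\epsilon_{t_i}). \tag{9}$$
*For every $i\le q$,*
$$c_i/\|c_i\|=u_i+O(\epsilon_{t_i}),\qquad Gc_i=\|c_i\|d_i+O(\epsilon_{t_i}), \tag{10}$$
$$v_i=d_i'(x_j-z)+O(\epsilon_{t_i}e_j). \tag{11}$$

*Proof.* If $t_h<t_i$, then $d_h$ was in the matrix at iteration $t_i$, in a column other than $r$. The direction of that step was $c_r$ or $w$. So (9) follows from $d_h'c_r=0$, or from (4) and the bound $v_k=O(e_{t_i})$ at that iteration.

If $t_h>t_i$, then (8), the symmetry of $G$ and the first case give
$$d_h'u_i=d_i'u_h+O(\epsilon_{t_i})=O(\epsilon_{t_i}).$$

Now (6) gives $u_i=(d_i'u_i)c_i+O(\epsilon_{t_i})$, and $d_i'u_i>0$ by (8). Normalizing gives the first part of (10), and (8) gives the second. Multiplying (7) by $c_i'/\|c_i\|$ then gives (11). ∎

**LEMMA 5.** *For large $j$, Step II accepts $\sigma_j=1$.*

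*Proof.* The unit step is feasible, since $s_j\in T$, $s_j\to0$ and $x_j\to z$. By (10), $c_i'Gc_i=\|c_i\|+o(1)$ and $c_h'Gc_i=o(1)$ for $h\ne i$.

If $s_j$ is a sum of terms $v_ic_i$, then $g_j's_j=\sum\|c_i\|v_i^2$, and each coefficient is $v_i=d_i's_j=O(\|s_j\|)$. In case (c), write $s_j=\theta w$. Then $g_j's_j=\theta^2\|c_r\|$ and $w=\pm c_r+o(1)$. In both cases
$$s_j'Gs_j=g_j's_j+o(\|s_j\|^2).$$
Since $G$ is positive definite on $T$, Taylor's theorem gives $F(x_j)-F(x_j-s_j)=(\frac12+o(1))g_j's_j$. As $\delta<\frac12$, (2) holds with $\sigma=1$. ∎

The main theorem is now immediate.

**THEOREM 3.** *Let Assumption I and strict complementary slackness hold. For $j\notin J$,*
$$e_{j+1}=O(\epsilon_{\rho_j}e_j).$$
*Thus $e_{j+1}/e_j\to0$ as $j\to\infty$, $j\notin J$. In the Lipschitz case this ratio is $O(\|x_{\rho_j}-z\|)$.*

*Proof.* By Lemma 5 and (11), for $i\le q$,
$$d_i'(x_{j+1}-z)=d_i'(x_j-z)-v_i=O(\epsilon_{t_i}e_j). \tag{12}$$
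Apply (6). ∎

We turn to particular choices of $J$, beginning with alternation.

**THEOREM 4.** *Let $J$ consist of the even indices. Then $e_{2j+2}/e_{2j}\to0$. In the Lipschitz case this ratio is $O(e_{2j-2q+2})$.*

*Proof.* Apply Theorem 3 with $\rho_{2j+1}=2j-2q+2$ and $e_{2j+1}=O(e_{2j})$. ∎

*Remark 2.* At any regular iteration we may use instead the *optimal* stepsize, which minimizes $F(x_j-\sigma s_j)$ for $0\le\sigma\le\sigma_j^*$. Only the two limits in Lemma 2 need checking. For such steps Assumption I gives $\frac\mu2\|x_{j+1}-x_j\|^2\le F(x_j)-F(x_{j+1})\to0$. For the unblocked ones it follows that $g_j's_j=(g_j-g_{j+1})'s_j\to0$.

**THEOREM 5.** *Let $j$ run through indices for which steps $j-q,\dots,j-1$ are regular and have optimal stepsizes. Then $e_j=O(\epsilon_{j-q}e_{j-q})$. Thus $e_j/e_{j-q}\to0$, and in the Lipschitz case $e_j=O(e_{j-q}^2)$.*

*Proof.* Put $\Delta=\epsilon_{j-q}e_{j-q}$. The $t_i$ are $j-q,\dots,j-1$. By optimality, (7) and (8),
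$$0=u_i'g_{t_i+1}=d_i'(x_{t_i+1}-z)+O(\Delta).$$
Each step between $x_{t_i+1}$ and $x_j$ has length $O(e_{j-q})$ and is parallel to some $u_h$ with $h\ne i$. Hence $d_i'(x_j-z)=O(\Delta)$ by (9). Apply (6). ∎

**COROLLARY.** *If in addition $j\notin J$, then in the Lipschitz case $e_{j+1}=O(e_{j-q}^3)$.*

*Proof.* Apply Theorem 3 with $\rho_j=j-q$. ∎

**THEOREM 6.** *In the Lipschitz case, let $J$ consist of the even indices. Suppose that $e_{j+1}\ge\kappa e_je_{j-2q+1}$ for some $\kappa>0$ and all large odd $j$. Then $e_{j+1}/e_j$ is $O(e_{j-2q+1})$ for odd $j$ and $O(e_{j-4q+2})$ for even $j$.*

*Proof.* The odd case is Theorem 3. For even $j$ we have $D_j=D_{j-1}$, $t_r=j-2q$, and $t_i\ge j-2q+2$ for $i\ne r$. Using in turn (12) at iteration $j-1$, Theorem 4 and the hypothesis, we find for $i\ne r$ that
$$d_i'(x_j-z)=O(e_{j-2q+2}e_{j-1})=O(e_{j-4q+2}e_{j-2q}e_{j-1})=O(e_{j-4q+2}e_j).$$
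In both cases (a) and (c), $s_j=v_rc_r+O(v_k^2)$. So Lemma 5, (6) and (11) give
$$x_{j+1}-z=\sum_{i\le q,\ i\ne r}d_i'(x_j-z)\,c_i+O(e_{j-2q}e_j)=O(e_{j-4q+2}e_j).\qquad∎$$

## 6. The Modified Algorithm

The results above do not depend on this section. For nonconvex $F$, the modified algorithm of [3] fixes $0<\gamma_1<\gamma_2$ and stores $d$ only when (3) holds.

*Assumption II.* The set $\{x\in R:F(x)\le F(x_0)\}$ is compact, and $F$ is continuously differentiable on a neighborhood of it.

Lemmas 1–4 and Proposition 1 used Assumption I only through this property and (3), so they remain valid.

**THEOREM 7.** *Under Assumption II, an infinite sequence generated by the modified algorithm satisfies $x_{j+1}-x_j\to0$ and has a stationary cluster point. It converges if it has an isolated cluster point. If the gaps in $J$ are bounded, all its cluster points are stationary.*

*Proof.* The first assertions follow from Lemma 2 and the first paragraph of the proof of Theorem 1. A bounded sequence with $x_{j+1}-x_j\to0$ has a connected set of cluster points, which gives the assertion on convergence.

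Let the gaps be bounded and let $y$ be a nonstationary cluster point. By Lemmas 2 and 4 there are arbitrarily long and late runs of iterates near $y$ without a drop. Such a run has at most $n$ blocked steps. If it is long enough, it contains some $j\in J$ with steps $j-1$ and $j$ unblocked. There $|v_k|$ is small by Lemma 2, so $v_l\ge\epsilon$ by Lemma 3(b). Step I then takes a drop, a contradiction. ∎

*Assumption III.* The sequence has a cluster point $z$ satisfying strict complementary slackness, $F$ is twice continuously differentiable near $z$, and $G(z)$ is positive definite on $T$.

**THEOREM 8.** *Let Assumptions II and III hold, and suppose that*
$$u'G(x)u\ge\gamma_1,\qquad\|G(x)u\|\le\gamma_2 \tag{13}$$
*for all unit vectors $u\in T$ and all $x$ near $z$. If optimal stepsizes are substituted in Step II, suppose also that the lengths of those steps tend to zero. Then $x_j\to z$, and the conclusions of Section 5 hold for the modified algorithm.*

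*Proof.* By the second order sufficiency theorem [5], Assumption III makes $z$ a strict local minimizer of $F$ over $R$. The set of cluster points is connected and $F$ is constant on it, so it is $\{z\}$. By Proposition 1 and (13), every late regular step satisfies (3). Apart from these facts, Section 5 used only Lemma 1, the continuity of $G(x)$ near $z$, and the definiteness of $G$ on $T$. ∎

These two statements are narrower than their counterparts in [3]. There Theorem 7 has no condition on the gaps in $J$, and Theorem 8 has, in place of (13), only $\gamma_1\le u'G(z)u\le\gamma_2$. The following examples show that neither holds in that form.

*Example 1.* Let $F=\xi_1^2/4-\xi_1^4+\xi_2(1+\xi_1)$ on $[-\frac1{10},\frac1{10}]\times[0,1]$. Start at $(\xi_1,0)$ with $\xi_1\ne0$ small and $D_0=\operatorname{diag}(1,-1)$. Here $z=0$ and $u'G(z)u=\frac12$. Every $d$ has the form $\pm(\theta,1)$ with $0<\theta<\frac12$. So if $\gamma_1=\frac12$, or if $\gamma_2=1$, no update is ever made. Every step maps $\xi_1$ to $\xi_1/2+4\xi_1^3$, and convergence is only linear.

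*Example 2.* For $N=N_0,N_0+1,\dots$, with $N_0$ large, walk in the plane from $((-1)^N,2^{-N})$ horizontally to $((-1)^{N+1},2^{-N})$, and then down to height $2^{-N-1}$, in steps of length $4^{-N}$. At the successive points $y_j$ prescribe the gradient $\phi=y_j-y_{j+1}$ and the value $f=\sum_{i\ge j}\|y_i-y_{i+1}\|^2$. On $L=[-1,1]\times\{0\}$ prescribe $f=0$ and $\phi=0$.

If $y$ belongs to stage $N$, and $\bar y$ comes later or lies in $L$, then
$$|f(y)-f(\bar y)|=O(2^{-N}\|y-\bar y\|).$$
Indeed, on the same or adjacent edges $f$ changes at rate at most $4^{-N}$ along the path. In all other cases $\|y-\bar y\|\ge2^{-N-2}$ and both values are $O(4^{-N})$.

Thus, on the compact set $\{y_j\}\cup L$, the data are continuous and $f(y)-f(\bar y)-\phi(\bar y)'(y-\bar y)=o(\|y-\bar y\|)$ uniformly. By Whitney's theorem [10], such data are the values and gradients of a continuously differentiable function $f$ on the plane.

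Take $F=f(\xi_1,\xi_2)+\xi_1\xi_3$ on $[-2,2]^2\times[0,1]$, with $x_0=(y_0,0)$ and $D_0=\operatorname{diag}(1,1,-1)$. Let $J$ consist of the $j$ for which $y_j$ has first coordinate $\frac12$, and resolve the tie for $r$ by $r=1$. For $j\in J$ we have $v_l=-\frac12$, case (a) applies, and $d's_j=0$, so there is neither a drop nor an update. Every step has $s_j=(y_j-y_{j+1},0)$ and $\sigma_j=1$. Hence $x_j=(y_j,0)$. The cluster point $(-1,0,0)$ is not stationary, because $\partial F/\partial\xi_3=-1$ there.
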